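# A Short Proof of the Convergence of CD Algorithm in Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Jiang, Jin and Wong proved that the time average of the contrastive divergence iterates, with a fixed learning rate and a fixed number of MCMC steps, is consistent in an exponential family:

$$\limsup_{t\to\infty}\Big\|\frac1t\sum_{s=1}^t\theta_s-\theta^*\Big\|\xrightarrow{p}0\quad\text{as }n\to\infty .$$

We derive this theorem by averaging one linear inequality for the distance $\|\theta_t-\theta^*\|$. The only limit theorems used are the strong laws for i.i.d. variables and for bounded martingale differences. The proof needs fewer assumptions and treats continuous and discrete families together. Two supplements give the rate $n^{-1/2}$ and show that a single MCMC step suffices when the learning rate is small.

**MSC 2020 subject classifications:** Primary 62F12; secondary 62L20, 60J22.

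**Keywords and phrases:** CD Algorithm, Exponential Family, Contraction, Consistency.

## 1. Introduction

The Contrastive Divergence (CD) algorithm of Hinton [1] fits models whose normalizing constant is intractable. It replaces the model expectation in the likelihood gradient by an average over short Markov chains started at the data. The resulting gradient is biased, so consistency does not follow from the theory of maximum likelihood.

Yuille [2] gave sufficient conditions for convergence by means of stochastic approximation, and Hyvärinen [3] related a special case to pseudo-likelihood. Consistency in exponential families is due to Wu, Jiang, Jin and Wong [4, Theorem 3.1]. They establish a drift condition outside a ball around the Maximum Likelihood Estimate (MLE), deduce positive Harris recurrence, and show that the invariant distribution concentrates on the ball. The journal version [5] and a companion paper on annealed learning rates [6] use super-martingales. They still pass through a quadratic drift inequality and a shrinking ball around the MLE, and they obtain rates arbitrarily close to $n^{-1/3}$.

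Glaser, Huang and Gretton [7], following the analysis of stochastic gradient descent in [8], derive recursions for the mean square distance to the true parameter. When the data are reused, as they are here, they obtain the rate $(\log n/n)^{1/2}$. Their bounds concern expectations at a given iteration, which do not by themselves control the upper limit along a path that appears in [4].

This paper proves the theorem of [4] from the inequality

$$\mathbb E\big[\|\theta_{t+1}-\theta^*\|\,\big|\,\text{data and past}\big]\le q\,\|\theta_t-\theta^*\|+\eta\varepsilon_n,\qquad q<1,\quad \varepsilon_n\to0 .$$

The inequality is linear in the distance and holds on the whole parameter space, so averaging it over $t$ finishes the proof. This removes the MLE and its asymptotics, the ball and the tuning of its radius, and all arguments about recurrence, occupation times and invariant distributions. No tail bound for an empirical process is needed either. The Harris recurrence proved along the way in [4] is bypassed, not reproved.

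Several ingredients come from the papers above. The Cauchy–Schwarz bound on the bias is from [4], the finite net appears in [5], and the martingale strong law is applied to CD in [6]. Centering at $\theta^*$ and absorbing the bias into a contraction factor is the approach of [7]. Our contribution is the direct passage from these ingredients to the pathwise statement. No lemma of [4–7] is assumed.

Section 2 fixes notation and Section 3 states the theorem. Sections 4–6 contain its proof. Section 7 gives the two supplements, on which that proof does not depend.

## 2. CD in Exponential Family

Let

$$p_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad x\in\mathcal X,\quad\theta\in\Theta\subseteq\mathbb R^d,$$

be densities with respect to Lebesgue or counting measure. We write $\mathbb E_\theta$ for expectation under $p_\theta$, $\|\cdot\|_\theta$ for the norm of $\mathcal L_2(p_\theta)$, and $\|\cdot\|$ for the Euclidean norm. Recall that

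$$\mu(\theta)\triangleq\nabla\Lambda(\theta)=\mathbb E_\theta\phi,\qquad \Sigma(\theta)\triangleq\nabla^2\Lambda(\theta)=\mathrm{Cov}_\theta\,\phi .$$

For each $\theta\in\Theta$, let $k_\theta$ be a Markov kernel with invariant distribution $p_\theta$. Its operator $K_\theta f(x)=\int f(y)k_\theta(x,dy)$ acts on vector functions coordinatewise.

Fix data $X_1,\dots,X_n$, a number of MCMC steps $m\ge1$, a learning rate $\eta>0$ and any $\theta_0\in\Theta$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by the data, $\theta_0$ and the draws of the first $t$ iterations. Given $\mathcal G_t$, CD draws $Y_{t+1,i}\sim k^m_{\theta_t}(X_i,\cdot)$ independently for $i=1,\dots,n$ and sets

$$g_{t+1}=\frac1n\sum_{i=1}^n\big[\phi(X_i)-\phi(Y_{t+1,i})\big],\qquad \theta_{t+1}=\Pi(\theta_t+\eta g_{t+1}).$$

Here $\Pi$ is the Euclidean projection onto $\Theta$, which will be convex and compact. The update in [4] is written without $\Pi$, but is treated as a chain in $\Theta$, outside of which nothing is assumed about the kernels. The same authors make the projection explicit in [5, (2.1)]. If the unprojected sequence stays in $\Theta$, the two sequences coincide, so that reading is covered as well.

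Finally, put

$$f_\theta\triangleq\phi-K_\theta^m\phi,\qquad h_n(\theta)\triangleq\frac1n\sum_{i=1}^nf_\theta(X_i),\qquad h(\theta)\triangleq\mathbb E_{\theta^*}f_\theta .$$

Thus $h_n$ is the mean CD gradient given the data, and $h$ is its population version under the true parameter $\theta^*$.

## 3. Main Result

We use the first five assumptions of [4].

**(A1)** $|\phi_j(x)|\le C$ for all $x\in\mathcal X$ and $1\le j\le d$.

**(A2)** $\Theta$ is convex and compact, with $\theta^*$ in its interior. Its diameter is denoted by $D$.

**(A3)** $\Sigma(\theta)$ is positive definite on $\Theta$. The infimum and supremum of its eigenvalues over $\Theta$ are denoted by $\lambda_{\min}>0$ and $\lambda_{\max}<\infty$.

**(A4)** $\sup_x|K_\theta f(x)-K_{\theta'}f(x)|\le\zeta\|\theta-\theta'\|$ whenever $|f|\le1$ and $\theta,\theta'\in\Theta$.

**(A5)** There is $\alpha<1$ such that $\|K_\theta f\|_\theta\le\alpha\|f\|_\theta$ whenever $\theta\in\Theta$, $f\in\mathcal L_2(p_\theta)$ and $\mathbb E_\theta f=0$.

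Assumption (A5) is the uniform $\mathcal L_2$-spectral gap, as used in [4, (5.1)] and defined in [5].

To specify the constant $L$ of the theorem, consider the likelihood ratio

$$w_\theta\triangleq p_{\theta^*}/p_\theta=\exp\{(\theta^*-\theta)\cdot\phi-\Lambda(\theta^*)+\Lambda(\theta)\}.$$

Both $\|\phi\|$ and $\|\nabla\Lambda\|$ are at most $\sqrt dC$, so $|\log w_\theta|\le2\sqrt dC\|\theta-\theta^*\|$. Since the exponential is Lipschitz on bounded intervals, there is $L>0$ with

$$\|w_\theta-1\|_\theta\le L\|\theta-\theta^*\|\qquad\text{for all }\theta\in\Theta. \tag{3.1}$$

Any such $L$ may be used. This includes the one in [4], which is a Lipschitz constant of the left side of (3.1).

**Theorem 3.1.** *Assume (A1)–(A5), let $X_1,\dots,X_n\sim p_{\theta^*}$ be i.i.d., and put $b=\sqrt dCL\alpha^m$. If*

$$b<\lambda_{\min}\qquad\text{and}\qquad\eta(\lambda_{\max}+b)<2, \tag{3.2}$$

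*then*

$$R_n\triangleq\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\|\theta_s-\theta^*\|\xrightarrow{p}0\qquad\text{as }n\to\infty .$$

*In particular, whenever*

$$\lambda_{\min}^2-b\lambda_{\max}-\frac{\eta\lambda_{\max}}2(\lambda_{\max}+b)^2>0, \tag{3.3}$$

*we have, for every $\epsilon>0$,*

$$\lim_{n\to\infty}\mathbb P\left(\limsup_{t\to\infty}\Big\|\frac1t\sum_{s=1}^t\theta_s-\theta^*\Big\|>\epsilon\right)=0. \tag{3.4}$$

The last assertion is Theorem 3.1 of [4], without its density assumption (A6). It also contains the discrete version, Theorem 10.1 of [4], without its arithmetic assumption (A7).

## 4. Gradient Approximation Error

We first show that the CD gradient is close to $h$, wherever the current iterate lies.

**Lemma 4.1.** *Assume (A1), (A2), (A4), and let $\varepsilon_n\triangleq\sup_\Theta\|h_n-h\|+C\sqrt{d/n}$. Then $\varepsilon_n\to0$ almost surely, and for all $t\ge0$,*

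$$\mathbb E\big[\|g_{t+1}-h(\theta_t)\|\,\big|\,\mathcal G_t\big]\le\varepsilon_n .$$

*Proof.* Given $\mathcal G_t$, the vector $g_{t+1}$ has mean $h_n(\theta_t)$. It is an average of $n$ independent vectors whose coordinates have variance at most $C^2$. Hence

$$\mathbb E\big[\|g_{t+1}-h_n(\theta_t)\|^2\,\big|\,\mathcal G_t\big]\le dC^2/n,$$

and the stated bound follows from the Cauchy–Schwarz and triangle inequalities.

Markov operators do not increase the supremum norm. Replacing the $m$ factors of $K_\theta^m$ by $K_{\theta'}$ one at a time and using (A4), we get

$$\sup_x\|f_\theta(x)-f_{\theta'}(x)\|\le M\|\theta-\theta'\|,\qquad M=\sqrt d\,mC\zeta . \tag{4.1}$$

So for any finite $\delta$-net $F$ of $\Theta$,

$$\sup_\Theta\|h_n-h\|\le\max_F\|h_n-h\|+2M\delta .$$

The maximum over $F$ tends to $0$ almost surely by the strong law of large numbers. Now let $\delta\downarrow0$ along a sequence. □

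## 5. Drift Towards True Parameter

Next we show that a step along $h$ shrinks the distance to $\theta^*$ by a fixed factor.

**Lemma 5.1.** *Assume (A1), (A2), (A3), (A5) and (3.2). Then*

$$\|\theta+\eta h(\theta)-\theta^*\|\le q\|\theta-\theta^*\|\qquad\text{for all }\theta\in\Theta, \tag{5.1}$$

*where $q\triangleq\max\{1-\eta\lambda_{\min},\ \eta\lambda_{\max}-1\}+\eta b\in[0,1)$.*

*Proof.* Write $h(\theta)=\mu(\theta^*)-\mu(\theta)-e$, where

$$e=\mathbb E_{\theta^*}\big[K_\theta^m(\phi-\mu(\theta))\big]=\mathbb E_\theta\big[(w_\theta-1)\,K_\theta^m(\phi-\mu(\theta))\big].$$

The second equality holds because $K^m_\theta(\phi-\mu(\theta))$ has mean zero under the invariant distribution $p_\theta$. By Cauchy–Schwarz, (A5) and (3.1),

$$|e_j|\le\|w_\theta-1\|_\theta\;\alpha^m\|\phi_j-\mu_j(\theta)\|_\theta\le CL\alpha^m\|\theta-\theta^*\|,$$

so $\|e\|\le b\|\theta-\theta^*\|$.

Also $\mu(\theta)-\mu(\theta^*)=S(\theta-\theta^*)$, where $S=\int_0^1\Sigma(\theta^*+s(\theta-\theta^*))\,ds$ is symmetric with eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. Therefore

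$$\theta+\eta h(\theta)-\theta^*=(I-\eta S)(\theta-\theta^*)-\eta e .$$

Taking norms gives (5.1), and $q<1$ is exactly condition (3.2). □

## 6. Convergence of CD Estimator in Probability

We use the strong law for martingale differences: if $|\xi_s|\le D$ and $\mathbb E[\xi_s\mid\mathcal G_{s-1}]=0$ for an adapted sequence $\xi_s$, then $t^{-1}\sum_{s\le t}\xi_s\to0$ almost surely. It follows from Azuma's inequality [9], $\mathbb P(|\sum_{s\le t}\xi_s|>t\delta)\le2e^{-t\delta^2/(2D^2)}$, and the Borel–Cantelli lemma.

*Proof of Theorem 3.1.* Let $r_t=\|\theta_t-\theta^*\|\in[0,D]$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so (5.1) gives

$$r_s\le q\,r_{s-1}+\eta\|g_s-h(\theta_{s-1})\| .$$

By Lemma 4.1, $\mathbb E[r_s\mid\mathcal G_{s-1}]\le q\,r_{s-1}+\eta\varepsilon_n$. With $\xi_s=r_s-\mathbb E[r_s\mid\mathcal G_{s-1}]$, this reads

$$r_s\le q\,r_{s-1}+\eta\varepsilon_n+\xi_s .$$

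Averaging over $s=1,\dots,t$ yields

$$(1-q)\,\frac1t\sum_{s=1}^tr_s\le\eta\varepsilon_n+\frac Dt+\frac1t\sum_{s=1}^t\xi_s .$$

The $\xi_s$ are martingale differences bounded by $D$. Letting $t\to\infty$, we obtain for every $n$

$$R_n\le\frac{\eta\,\varepsilon_n}{1-q}\qquad\text{almost surely}. \tag{6.1}$$

Since $\varepsilon_n\to0$ and $q$ does not depend on $n$, the first assertion follows.

Finally, (3.3) implies

$$b\lambda_{\max}<\lambda_{\min}^2\le\lambda_{\min}\lambda_{\max},\qquad \frac{\eta\lambda_{\max}}2(\lambda_{\max}+b)^2<\lambda_{\min}^2\le\lambda_{\max}(\lambda_{\max}+b),$$

and these give the two parts of (3.2). The upper limit in (3.4) is at most $R_n$ by the triangle inequality. □

## 7. Further Results

### 7.1. Convergence Rate

A rate can be read off from (6.1) with one standard fact [10, Theorem 19.5 and Example 19.7]. A family of square-integrable functions that is indexed by a bounded subset of $\mathbb R^d$ and satisfies a bound of the form (4.1) is Donsker in each coordinate. In particular, $\sup_\Theta\|h_n-h\|=\mathcal O_p(n^{-1/2})$, and (6.1) gives the following.

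**Corollary 7.1.** *Under (A1)–(A5) and (3.2), $R_n=\mathcal O_p(n^{-1/2})$.*

**Remark.** The argument also proves the journal form of the theorem [5, Theorem 2.1], with this improved rate. There $\phi$ may be unbounded. The hypotheses include (3.1), a bound of the form (4.1), and a uniform bound $C_2I$ on the covariance of $\phi$ under $k_\theta^m(x,\cdot)$. Three adjustments are needed.

- In Lemma 4.1, replace $C\sqrt{d/n}$ by $\sqrt{dC_2/n}$. Each $f_\theta$ is square integrable under $p_{\theta^*}$, because $f_{\theta^*}$ is and $f_\theta-f_{\theta^*}$ is bounded.
- In Lemma 5.1, sum the squared Cauchy–Schwarz bounds over $j$. This gives $b=\sqrt{\lambda_{\rm sum}}L\alpha^m$, where $\lambda_{\rm sum}=\sup_\Theta\operatorname{trace}\Sigma$.
- Replace (3.3) by the condition $\lambda_{\min}-b>\frac\eta2(\lambda_{\max}+b)^2$ of [5], which again implies (3.2).

The derivation of (6.1) is unchanged, since the $\xi_s$ are bounded by $D$ whether or not $\phi$ is bounded.

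### 7.2. Any Number of MCMC Steps

The condition $b<\lambda_{\min}$ asks for $m$ to be large enough, as do the corresponding conditions in [4–7]. It entered our proof only through (5.1). For small learning rates, (5.1) holds without it.

**Theorem 7.1.** *Assume (A1)–(A5) and let $X_1,\dots,X_n\sim p_{\theta^*}$ be i.i.d. For every $m\ge1$ and every $0<\eta<1/(dC^2)$, we have $R_n=\mathcal O_p(n^{-1/2})$.*

We are not aware of an earlier proof of this statement. Inequality (7.1) below builds on the observation, central to [1], that MCMC steps cannot increase the Kullback–Leibler divergence to $p_\theta$. The start of (7.2) is the Dirichlet form comparison of Diaconis and Saloff-Coste [11, Lemma 2.7].

*Proof.* Fix $\theta\in\Theta$ and abbreviate $u=\theta^*-\theta$, $h=h(\theta)$, $w=w_\theta$ and $B=dC^2$. Let $X\sim p_{\theta^*}$ and, given $X$, let $Y\sim k_\theta^m(X,\cdot)$. Then

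$$\mathbb E\phi(Y)-\mu(\theta^*)=-h,\qquad\mathbb E\log\frac{w(Y)}{w(X)}=-u\cdot h .$$

Weighting by $1/w(X)$ changes the law of $X$, and hence that of $Y$, to $p_\theta$. So for $v\in\mathbb R^d$,

$$\mathbb E\Big[\frac{w(Y)}{w(X)}e^{v\cdot(\phi(Y)-\mu(\theta^*))}\Big]=\mathbb E_{\theta^*}e^{v\cdot(\phi-\mu(\theta^*))}=e^{\Lambda(\theta^*+v)-\Lambda(\theta^*)-v\cdot\mu(\theta^*)}\le e^{B\|v\|^2/2}.$$

The last step uses $\Sigma\preceq BI$ on all of $\mathbb R^d$, which follows from (A1). Jensen's inequality now gives $-u\cdot h-v\cdot h\le B\|v\|^2/2$. With $v=-h/B$ this becomes

$$\|h\|^2\le2B\,u\cdot h . \tag{7.1}$$

Next, the inequality $-\log z\ge2(1-\sqrt z)$ and the same weighting give

$$u\cdot h\ge2\big(1-\mathbb E_\theta[\sqrt w\,K_\theta^m\sqrt w]\big)\ge2(1-\alpha^m)\big(1-(\mathbb E_\theta\sqrt w)^2\big). \tag{7.2}$$

For the second inequality, split $\sqrt w$ into its mean and its centered part, apply (A5) to the latter, and use $\mathbb E_\theta w=1$. By (A3),

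$$(\mathbb E_\theta\sqrt w)^2=e^{2\Lambda((\theta+\theta^*)/2)-\Lambda(\theta)-\Lambda(\theta^*)}\le e^{-\lambda_{\min}\|u\|^2/4}.$$

Since $z\mapsto1-e^{-z}$ is concave and $\|u\|\le D$, it follows that

$$u\cdot h\ge\kappa\|u\|^2,\qquad\kappa\triangleq2(1-\alpha^m)\big(1-e^{-\lambda_{\min}D^2/4}\big)/D^2>0 .$$

Together with (7.1) and $\eta B<1$, this gives

$$\|\theta+\eta h-\theta^*\|^2=\|u\|^2-2\eta\,u\cdot h+\eta^2\|h\|^2\le\big[1-2\eta(1-\eta B)\kappa\big]\|u\|^2 .$$

Thus (5.1) holds with a constant $q<1$ independent of $\theta$. Section 6 then gives (6.1), and Section 7.1 gives the rate. □
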